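# Domain Adaptation with Tail-Clipping Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain adaptation can succeed without overlapping supports if every cluster of target data is connected to source data of the same class. Existing guarantees of this kind assume that a non-convex objective has been minimized globally. We determine what it costs to achieve such a guarantee with an algorithm. Suppose that the clusters in $\mathbb R^d$ expand at length scale $\sigma$, and that the label is an arbitrary function of $k$ unknown linear features, with margin $\gamma$. For fixed $k$ we adapt in time $d^{\tilde O(\sigma^2/\gamma^2)}$, allowing label shift and disjoint supports. Up to logarithmic factors, this exponent is optimal for statistical query algorithms. The main tool is a learned representation that makes every one-dimensional projection of the data sub-Gaussian, up to a chosen moment, while barely changing any of them. The same tool agnostically learns halfspaces under every log-concave distribution in time $d^{\mathrm{poly}(1/\varepsilon)}$, an exponential improvement in the exponent.

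## 1 Introduction

A classifier trained on one distribution is often deployed on another, from which only unlabeled data are available. When the two supports differ, importance weighting does not apply. A popular alternative is to learn a representation in which the two domains look alike (Ganin et al., 2016).

Wu, Winston, Kaushik and Lipton (2019) showed that exact alignment must fail under label shift, and they replaced it by a one-sided bound on a density ratio. They also identified a reason for alignment to preserve labels. If each target cluster is *connected* to the source, a Lipschitz encoder cannot send part of that cluster across a margin. Wei et al. (2021) and Cai et al. (2021) developed a quantitative form of connectedness, called *expansion*, and proved sample bounds for neural networks.

These results say that a model with a small objective value is accurate. They do not say how to find one. The objectives are non-convex, and propagating labels between neighboring samples takes exponentially many samples in high dimension. We therefore ask: *when does connectedness make adaptation computationally feasible?*

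Connectedness turns out to give a convex upper bound on the target error, which one could minimize over polynomials. The obstacle is that expanding distributions may have exponential tails, and these force the degree to be exponential in the inverse margin. The same obstacle has limited agnostic learning under log-concave distributions since Kalai, Klivans, Mansour and Servedio (2008). We remove it by learning a representation that clips the tails in all directions at once. Our contributions are as follows.

- We give an algorithm that adapts under connectedness in time $d^{\tilde O(k^3\sigma^2/\gamma^2)}$. It allows any number of clusters and assumes no parametric form for them (Theorem 4.2).
- We show that the exponent $\sigma^2/\gamma^2$ is necessary for statistical query algorithms, even for linear classifiers (Theorem 4.3).
- We prove that every distribution with a Poincaré inequality, and every log-concave distribution, has an efficiently learnable tail-clipping representation (Theorem 5.1).
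- We deduce that any Boolean function of $k$ halfspaces can be learned to error $\mathrm{OPT}+\varepsilon$ under any log-concave marginal in time $d^{\mathrm{poly}(k/\varepsilon)}$ (Theorem 5.4). To our knowledge, the best previous exponent was exponential in $\mathrm{poly}(1/\varepsilon)$, even for $k=1$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\nabla r$ for the Jacobian of a map $r$. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides polylogarithmic factors in parameters other than $d$. We count real arithmetic operations and, as is customary, treat explicit convex subproblems as solved exactly in polynomial time. All proofs are in Appendix A.

**Unsupervised domain adaptation.** Let $p_S,p_T$ be distributions on $\mathbb R^d$, and let $f:\mathbb R^d\to\{0,1\}$ be the labeling function. The learner receives unlabeled samples from $p_T$. It also receives pairs $(x,y)$ with $x\sim p_S$ and $\Pr[y\ne f(x)]\le\delta_1$, where the label noise is otherwise arbitrary. The goal is a classifier $h$ with small target error $\mathcal E_T(h)=p_T(h\ne f)$.

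**Expansion.** We call a distribution $\mu$ *$\sigma$-expanding* if every locally Lipschitz $F$ satisfies
$$\inf_{t\in\mathbb R}\mathbb E_\mu|F-t|\le\sigma\,\mathbb E_\mu|\nabla F|.$$
This says that the Cheeger constant is at least $1/\sigma$, and it is the infinitesimal form of the condition of Wei et al. The *Poincaré constant* of $\mu$ is the least $\kappa$ such that $\mathrm{Var}_\mu F\le\kappa\,\mathbb E_\mu|\nabla F|^2$ for all such $F$. By Cheeger's inequality, a $\sigma$-expanding distribution has $\kappa\le4\sigma^2$.

Products of standard Gaussian, uniform or Laplace variables are $O(1)$-expanding in every dimension. So are their images under $O(1)$-Lipschitz maps, and their reweightings by factors bounded above and below.

## 3 A Motivating Example

We use the subpopulation model of Cai et al. (2021), with expansion in the above sense.

**Assumption 3.1** (*Connectedness*). There are decompositions $p_U=\sum_iw_{U,i}\,p_{U,i}$ into probability distributions, for $U\in\{S,T\}$, such that each cluster $\mu_i=\frac12(p_{S,i}+p_{T,i})$ satisfies:

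1. $f$ is constant $\mu_i$-almost surely.
2. $\mu_i$ is $\sigma$-expanding and its mean has norm at most $\sigma$.
3. $w_{T,i}\le(1+\beta)w_{S,i}$.

The last condition is asymmetrically-relaxed alignment at the level of clusters, and it permits label shift. The two halves of a cluster may be disjoint, like small cats and large cats. A typical point may have norm of order $\sigma\sqrt d$.

For a smooth score $F:\mathbb R^d\to\mathbb R$, define
$$J(F)=(1+\beta)\,\mathbb E_S\big[|F(x)-y|+\sigma|\nabla F(x)|\big]+\sigma\,\mathbb E_T|\nabla F(x)|.\tag{1}$$

**Proposition 3.2.** Under Assumption 3.1, every smooth $F$ satisfies
$$\mathcal E_T\big(\mathbb 1\{F>\tfrac12\}\big)\le2J(F)+2(1+\beta)\delta_1.$$

This bound has the form that Wu et al. ask for: $J$ involves no target labels, and the assumption does not depend on the model. Moreover $J$ is convex, so we only need a small linear space containing a good $F$. Polynomials are the obvious candidate, but they perform badly.

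**Proposition 3.3.** Let $d=1$ and $0<\gamma\le1$. Let $p_S=p_T$ have density proportional to $e^{-|x|}\mathbb 1\{|x|\ge\gamma\}$, and let $f(x)=\mathbb 1\{x>0\}$. Assumption 3.1 holds with $\sigma=2$ and $\beta=0$. With noise-free labels, every polynomial $P$ of degree $n$ with $\log(n+2)\le c/\gamma$ has $J(P)\ge\frac12$.

In one dimension we would simply clip $x$ to a bounded interval. In high dimension we do not know which direction matters, so we must clip all directions while distorting none of them. Discarding outliers does not achieve this. Under a high-dimensional product of Laplace variables, almost every sample has about an $e^{-B}$ fraction of its coordinates beyond any fixed level $B$.

**Our approach** is to learn a representation $\phi:\mathbb R^d\to\mathbb R^d$ that moves the points, and then to minimize (1) over polynomials in $\phi(x)$.

## 4 Bounding the Target Error and the Running Time

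### 4.1 A general guarantee

**Assumption 4.1** (*Separation*). There are a $k\times d$ matrix $W$ with orthonormal rows and a measurable $g:\mathbb R^k\to\{0,1\}$ with the following property. In each domain, with probability at least $1-\delta_2$ over $x$, the function $g$ equals $f(x)$ almost everywhere on the ball of radius $\gamma$ around $Wx$.

Both $W$ and $g$ are unknown. The assumption covers any classifier with input margin $\gamma$ that is computed by a network with $k$ units in its first layer, whatever the later layers are.

**Theorem 4.2.** Suppose Assumptions 3.1 and 4.1 hold, with $\gamma\le\sigma$. For $0<\varepsilon\le\frac12$ put $L=\log\frac{2k\sigma(1+\beta)}{\gamma\varepsilon}$. There is an algorithm that, given $\sigma,\beta,k,\gamma,\varepsilon$, uses $(dm)^{O(m)}$ samples and time, where
$$m=O\big(k^3L^3\sigma^2/\gamma^2\big),$$
and with probability at least $0.9$ returns a classifier with
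$$\mathcal E_T(h)\le\varepsilon+4(1+\beta)\delta_1+C(1+\beta)\frac{k\sigma L}{\gamma}\,\delta_2.$$

The accuracy and the label shift enter the exponent only through logarithms. The number of clusters does not enter at all.

### 4.2 Example of a hard adaptation problem

A *statistical query* algorithm accesses data by asking for expectations of $[-1,1]$-valued functions, under the labeled source or the unlabeled target. The answers are accurate to a tolerance $\tau$.

**Theorem 4.3.** There is an absolute constant $\sigma$ for which the following holds. For all integers $m\ge1$, $d\ge2$ and every $a\ge2$, there is a family of problems satisfying Assumptions 3.1 and 4.1 in which $f$ is a halfspace, there are two clusters, and
$$k=1,\qquad\beta=\delta_2=0,\qquad\gamma=\frac1{32a\sqrt m},\qquad\delta_1\le2e^{-a^2/8}.$$
If $a\ge8\sqrt m$, then $\delta_1=0$. Any algorithm that makes $Q$ queries of tolerance $\tau$, and reaches target error at most $1/(50a)$ with probability $2/3$ on every problem in the family, has
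$$Q/\tau^2\ge\frac1{40}\Big(\frac{d-1}m\Big)^{m/2}.$$

Take $a=10$. Theorem 4.2 reaches the required error in time $d^{\tilde O(\sigma^2/\gamma^2)}$, while the lower bound is $d^{\Omega(\sigma^2/\gamma^2)}$ for $d>m^2$. The exponents match up to logarithmic factors.

Taking $a=8\sqrt m$ gives a lower bound of $d^{\Omega(\sigma/\gamma)}$ with noise-free labels. With target labels, these problems would be solved by linear programming, so their difficulty comes from adaptation itself.

## 5 Tail-clipping representations

### 5.1 Clipping every direction at once

Consider distributions whose mean has norm at most $\sigma$. We say that such a distribution is of *type (a)* if its Poincaré constant is at most $4\sigma^2$. It is of *type (b)* if it is log-concave with covariance at most $\sigma^2I$.

**Theorem 5.1.** Let $p\le\Lambda\mu$, where $\mu$ is a mixture of distributions that are all of type (a) or all of type (b). For $0<\eta\le\frac12$ set
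$$\ell=C\log(2\Lambda/\eta)\ \text{ in case (a)},\qquad\ell=C\Lambda/\eta\ \text{ in case (b)}.$$
Let $m\ge\ell$ be even. There is an algorithm that uses $(dm)^{O(m)}$ samples from $p$ and as much time, and returns a smooth $\sqrt{2d}$-Lipschitz map $\phi$ with $\phi(0)=0$. The map and its Jacobian can be evaluated in the same time. With probability at least $0.99$, every unit vector $v$ satisfies
$$\mathbb E_p\langle v,\phi(x)\rangle^m\le(\sigma^2\ell m)^{m/2},\tag{2}$$
$$\mathbb E_p\langle v,\phi(x)-x\rangle^2\le\eta\sigma^2,\tag{3}$$
$$\mathbb E_p\big|\nabla\langle v,\phi(x)\rangle-v\big|^2\le m\eta.\tag{4}$$

The $L^m$ norm of a raw projection can be of order $\sigma m$. Inequality (2) reduces it to the sub-Gaussian order $\sigma\sqrt{\ell m}$.

### 5.2 Learning the representation

We rescale so that $\sigma=1$. The representation is trained against a critic that searches for a direction violating (2), (3) or (4). To make this search tractable, we use the sum-of-squares relaxation.

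A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $m$ such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le m/2$;
- $\tilde{\mathbb E}[(|v|^2-1)q]=0$ whenever $\deg q\le m-2$.

These are semidefinite constraints of size $(dm)^{O(m)}$, and evaluation at any unit vector satisfies them.

**Construction 5.2.** A *critic* is a pair $\theta=(\Theta,M)$, where $\Theta=\tilde{\mathbb E}v^{\otimes m}$ for some pseudo-expectation and $M\succeq0$ has trace one. Put
$$B=\sqrt{\ell m},\qquad\Psi(z)=\langle\Theta,(z/B)^{\otimes m}\rangle,\qquad\bar M=M+I/d.$$
For a map $\phi$ with residual $r(x)=x-\phi(x)$, the critic's payoff is
$$u(\phi,\theta;x)=\Psi(\phi(x))+\tfrac12r^\top Mr+\tfrac1m\operatorname{tr}(\nabla r^\top M\nabla r).$$
The *response* to $\theta$ is the proximal map
$$\phi_\theta(x)=\arg\min_z\big\{\tfrac12(x-z)^\top\bar M(x-z)+\Psi(z)\big\}.\tag{5}$$
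We write $U_\theta(x)$ for the minimum value in (5).

The response does not depend on the data. The next lemma, which is the core of the paper, shows that it nevertheless holds the critic to a small payoff.

**Lemma 5.3.** Let $16\le\ell\le m$. For every critic, problem (5) is strongly convex and
$$0\le u(\phi_\theta,\theta;x)\le2U_\theta(x)+4^{-m}.$$
Moreover, $\mathbb E_\mu U_\theta\le Ce^{-c\ell}$ if $\mu$ is of type (a), and $\mathbb E_\mu U_\theta\le C/\ell$ if $\mu$ is of type (b).

For type (a), the idea is to vary the weight of $\Psi$ in (5). The Poincaré inequality bounds the residual by its Jacobian, and the Jacobian is bounded by the Laplacian of $\Psi$. That Laplacian is in turn bounded by the rate at which the minimum value changes with the weight. The resulting differential inequality gives exponential decay.

**Adversarial training.** Start from any critic $\theta_1$. In round $t$, draw a fresh $x_t\sim p$ and take a projected gradient ascent step on the linear function $\theta\mapsto u(\phi_{\theta_t},\theta;x_t)$. After $n=(dm)^{O(m)}$ rounds, return $\phi=\frac1n\sum_t\phi_{\theta_t}$.

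The algorithm of Theorem 4.2 runs this procedure on $\frac12(p_S+p_T)$. It then minimizes $J(P\circ\phi)$ over polynomials $P$ by stochastic gradient descent.

### 5.3 Agnostic learning under log-concave distributions

**Theorem 5.4.** Let $(x,y)\in\mathbb R^d\times\{0,1\}$ have any distribution in which $x$ has a log-concave density. Let $\mathrm{OPT}$ be the least error of a Boolean function of $k$ halfspaces. A classifier with error at most $\mathrm{OPT}+\varepsilon$ can be found with probability $0.9$, using $(dm)^{O(m)}$ samples and time, where
$$m=\tilde O(k^8/\varepsilon^5).$$
Given an upper bound $\kappa$ on the Poincaré constant of $x$ in isotropic position, one may instead take $m=\tilde O(k^5\kappa/\varepsilon^2)$.

One always has $\kappa=O(\log d)$ (Klartag, 2023), and the Kannan–Lovász–Simonovits conjecture is the statement that $\kappa=O(1)$. Whenever $\kappa=O(1)$, the time for halfspaces is $d^{\tilde O(1/\varepsilon^2)}$. This matches the statistical query lower bound for Gaussian marginals (Diakonikolas et al., 2021). The first bound of the theorem needs no information about $\kappa$.

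## 6 Related work

On adaptation, the closest results are those of Wu et al. (2019), Wei et al. (2021) and Cai et al. (2021). They allow more general classifiers and coarser forms of connectedness than we do, but they do not analyze optimization. Efficient guarantees for self-training assume more specific distributions, such as Gaussian spurious features or rotationally symmetric mixtures (Chen et al., 2020; Frei et al., 2022). Testable learning with distribution shift (Klivans et al., 2024) gives efficient algorithms that are allowed to reject when the domains differ. Gradient penalties like (1) are classical in semi-supervised learning (Belkin et al., 2006; Cabannes et al., 2021).

On agnostic learning, Kalai et al. (2008) introduced $L^1$ polynomial regression and applied it to log-concave marginals. Kane et al. (2013) treated functions of several halfspaces. Polynomial exponents are known under strictly sub-exponential tails (see Chandrasekaran et al., 2024), a condition that excludes the Laplace distribution. Bun and Steinke (2015) and Bizeul and Klartag (2025) discuss how tails limit polynomial approximation. Kothari and Steinhardt (2017) use sum-of-squares proofs to certify the existing moments of Poincaré distributions, whereas we change those moments.

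Our proofs borrow several ideas. The recursion in Lemma 5.3 is a vector-valued analogue of the concentration argument of Gromov and Milman (1983). Band-limited smoothing follows Diakonikolas et al. (2010), and the lower bound uses the hidden-direction method of Diakonikolas et al. (2017). For type (b) we use the moment-map Stein kernel of Fathi (2019). Inequality (9) and its proof are not ours. As we recall it, they are due to Letwin (2026), building on work of Chen and Klartag and on Klartag (2014). We include the proof for completeness.

## 7 Conclusions

For a fixed number of relevant features, the cost of adaptation under connectedness is governed by the ratio of the expansion scale to the margin. In the statistical query model, its exponent is at least of order $\sigma^2/\gamma^2$, and our algorithm attains this up to logarithms. Exponential tails make polynomials in the raw input inefficient, but they can be removed by a representation learned from unlabeled data.

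Our guarantee concerns a new algorithm, and says nothing about gradient descent on the usual domain-adversarial objective. We have not optimized the dependence on $k$. For halfspaces with noise-free source labels, the right exponent lies between $\sigma/\gamma$ and roughly $\sigma^2/\gamma^2$, and we have not determined it.

## A Proofs

### Proof of Proposition 3.2

Let $y_i$ be the label of cluster $i$. For every $t\in\mathbb R$, the triangle inequality gives
$$\mathbb E_{T,i}|F-y_i|\le\mathbb E_{T,i}|F-t|+\mathbb E_{S,i}|F-t|+\mathbb E_{S,i}|F-y_i|.$$
The first two terms sum to $2\mathbb E_{\mu_i}|F-t|$. Taking the infimum over $t$ and using expansion,
$$\mathbb E_{T,i}|F-y_i|\le\sigma\mathbb E_{T,i}|\nabla F|+\sigma\mathbb E_{S,i}|\nabla F|+\mathbb E_{S,i}|F-y_i|.$$
Multiply by $w_{T,i}$ and sum, using $w_{T,i}\le(1+\beta)w_{S,i}$ on the source terms. This gives $\mathbb E_T|F-f|\le J(F)+(1+\beta)\delta_1$. Every misclassified point has $|F-f|\ge\frac12$. ∎

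### Proof of Proposition 3.3

A standard exponential variable $\xi$ satisfies
$$\mathbb E|F(\xi)-F(0)|\le\int_0^\infty|F'(t)|e^{-t}dt=\mathbb E|F'(\xi)|.$$
This verifies expansion for the two clusters. It also gives
$$|P(\gamma)-1|+|P(-\gamma)|\le2\mathbb E|P-f|+2\mathbb E|P'|.$$

Let $w=e^{-|x|}$. Nevai and Totik (1986) show that $\|q'w\|_\infty\le C\log(n+2)\|qw\|_\infty$ for polynomials $q$ of degree at most $n$. Hence $qw$ is Lipschitz with constant $C\log(n+2)\|qw\|_\infty$, and so $\|qw\|_\infty\le C\log(n+2)\|qw\|_1$.

Take $q=P'$. For small enough $c$, the interval $[-\gamma,\gamma]$ carries at most half of $\|P'w\|_1$. Therefore
$$|P(\gamma)-P(-\gamma)|\le e^\gamma\int_{|x|\ge\gamma}|P'|w=2\mathbb E|P'|.$$
Adding the two estimates yields $1\le2\mathbb E|P-f|+4\mathbb E|P'|\le2J(P)$. ∎

### Proof of Theorem 4.2

We use Theorem 5.1, which is proved below, and the following approximation lemma.

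**Lemma A.1.** Let $\phi$ satisfy (2) with $\sigma=1$ and $\ell\ge1$. Let $W$ have $k$ orthonormal rows, and put $V=W\phi(x)$. Let $g:\mathbb R^k\to\{0,1\}$ be measurable, and let $0<\gamma\le1$ and $0<\eta\le\frac12$. Set $\Omega=Ck\log(2k/\eta)/\gamma$, and suppose $m\ge Ck\Omega^2\ell$. Then there is a smooth $G:\mathbb R^k\to[0,1]$ such that:

1. All $j$-th derivatives of $G$ in unit directions are bounded by $\Omega^j$.
2. If $g$ equals $y$ almost everywhere on the ball of radius $\gamma/2$ around $z$, then $|G(z)-y|\le\eta$ and $|\nabla G(z)|\le\Omega\sqrt{2\eta}$.
3. The Taylor polynomial $q$ of $G$ at $0$, of degree $m/2-1$, satisfies
$$\|(G-q)(V)\|_{L^2(p)}+\|(\nabla G-\nabla q)(V)\|_{L^2(p)}\le\eta.$$

*Proof.* Put $b=4\sqrt k/\gamma$ and $j_0=\lceil\log(Ck/\eta)\rceil$. The density on $\mathbb R$ proportional to $(\sin(bt)/(bt))^{2j_0}$ has mass at most $C4^{-j_0}$ outside $[-2/b,2/b]$. Its Fourier transform is supported in $[-2j_0b,2j_0b]$.

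Let $K$ be the $k$-fold product of this density. It has mass at most $\eta$ outside the ball of radius $\gamma/2$, and its Fourier transform is supported in the ball of radius $8j_0k/\gamma\le\Omega$. Set $G=g*K$.

Claim 1 is Bernstein's inequality for bounded band-limited functions. The first part of claim 2 follows from the tail bound on $K$. For the second part, note that a nonnegative function $H$ on $\mathbb R^k$ with Hessian bounded by $\Omega^2$ satisfies $|\nabla H|^2\le2\Omega^2H$. Apply this to $G$ or $1-G$.

For claim 3, put $n=m/2$. Taylor's theorem gives
$$|G-q|(z)\le\frac{(\Omega|z|)^n}{n!},\qquad|\nabla G-\nabla q|(z)\le\Omega\frac{(\Omega|z|)^{n-1}}{(n-1)!}.$$
By (2) and Minkowski's inequality, $|V|$ has $L^m$ norm at most $\sqrt{k\ell m}$. The assumption on $m$ gives $e\Omega\sqrt{k\ell m}\le(n-1)/2$. Since $j!\ge(j/e)^j$, the two $L^2$ norms sum to at most $4\Omega2^{-m/2}\le\eta$. ∎

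*Parameters.* Rescale so that $\sigma=1$, and let $p=\frac12(p_S+p_T)$. Then $p\le\sum_i(w_{S,i}+w_{T,i})\mu_i$, so case (a) of Theorem 5.1 applies with $\Lambda=2$.

Take $\eta=e^{-C_1L}$ for a large absolute constant $C_1$, and let $m$ be the least even integer allowed by Lemma A.1. Then $\ell=O(L)$, $\Omega=O(kL/\gamma)$ and $m=O(k^3L^3/\gamma^2)$. Condition on the event that (2)–(4) hold.

*A good polynomial exists.* Let $F^*(x)=q(W\phi(x))$. Fix a domain $U$, and recall that $p_U\le2p$. By (3) and Markov's inequality,
$$p_U\big(|V-Wx|>\gamma/2\big)\le8k\eta/\gamma^2.$$
Outside an event of probability $\delta_2+8k\eta/\gamma^2$, claim 2 therefore applies with $z=V$ and $y=f(x)$. With claim 3, this gives
$$\mathbb E_U|F^*-f|\le\delta_2+8k\eta/\gamma^2+3\eta.$$

Let $\rho(x)=\|W(\nabla\phi(x)-I)\|_F$. By (4), $\mathbb E_p\rho^2\le km\eta\le1$. The chain rule gives
$$|\nabla F^*|\le|\nabla G(V)|+\Omega\rho+(1+\rho)\,|\nabla q-\nabla G|(V).$$
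By Cauchy–Schwarz,
$$\mathbb E_U|\nabla F^*|\le\Omega\big(\delta_2+8k\eta/\gamma^2+\sqrt{2\eta}+2\sqrt{km\eta}\big)+4\eta.$$
The quantities $k$, $1/\gamma$, $\Omega$, $m$ and $(1+\beta)/\varepsilon$ are all bounded by a fixed polynomial in $C_1$ and $e^L$. For large enough $C_1$, we conclude that
$$J(F^*)\le(1+\beta)\big(\delta_1+(1+2\Omega)\delta_2\big)+\varepsilon/4.$$

*Finding one.* Represent a polynomial $P$ of degree less than $m/2$ by its coefficient tensors. By claim 1, the coefficients of $z\mapsto q(Wz)$ lie in the Euclidean ball of radius $(dm)^m$.

The function $P\mapsto J(P\circ\phi)$ is convex, and one fresh sample from each domain gives an unbiased subgradient. The map $\phi$ is $\sqrt{2d}$-Lipschitz with $\phi(0)=0$, and the coordinates of $x$ have exponential tails. So this subgradient has second moment at most $(1+\beta)^2(dm)^{O(m)}$.

Note that $(1+\beta)/\varepsilon\le e^m$. After $(dm)^{O(m)}$ steps, averaged projected stochastic gradient descent on the ball has expected suboptimality at most $\varepsilon/400$. By Markov's inequality, its output $F$ satisfies $J(F)\le J(F^*)+\varepsilon/4$ with probability $0.99$. Proposition 3.2 completes the proof. ∎

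### Proof of Theorem 4.3

*An inequality for weighted polynomials.* Let $H(z)=q(z)e^{-z^2/2}$, where $q$ is a complex polynomial of degree at most $m$. On $[-\sqrt m,\sqrt m]$ we have $|q|\le e^{m/2}\|H\|_\infty$. Chebyshev's extrapolation bound then gives $|q(z)|\le(2|z|/\sqrt m)^me^{m/2}\|H\|_\infty$ for real $z$ outside this interval. Hence
$$|H(z)|\le\|H\|_\infty e^{-z^2/4}\qquad\text{for }|z|\ge4\sqrt m.$$
The Fourier transform of $H$ has the same form and is bounded by $\|H\|_1$. Applying the display to it and inverting the transform gives $\|H\|_\infty\le2\sqrt m\,\|H\|_1$.

So any interval of length $1/(8\sqrt m)$, together with the set $\{|z|>4\sqrt m\}$, carries at most a fraction $\frac14+2e^{-4m}<\frac13$ of $\|H\|_1$.

*Matching moments.* Let $s$ be uniform on $[-1,1]$, and let $z$ be an independent standard Gaussian. Put
$$D=\{|as+z|<1/(16\sqrt m)\}\cup\{|z|>4\sqrt m\}.$$
Let $R(s,z)=\sum_{j\le m}c_j(s)z^j$, with bounded measurable $c_j$. Applying the previous paragraph for each $s$ shows that $|\mathbb E[R\mathbb 1_D]|\le\frac12\mathbb E[|R|\mathbb 1_{D^c}]$.

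By the Hahn–Banach theorem, there is a function $\zeta$ with $|\zeta|\le\frac12$ such that $\mathbb E[\zeta R\mathbb 1_{D^c}]=\mathbb E[R\mathbb 1_D]$ for all such $R$. Set $\varrho=(1+\zeta)\mathbb 1_{D^c}$. Then
$$\mathbb E[(\varrho-1)R]=0\quad\text{for all such }R.\tag{6}$$
By averaging, we may assume that $\varrho(s,z)=\varrho(-s,-z)$.

*The problems.* Write $x=(s,x')$, and let $\nu$ be the law under which $s$ is uniform and $x'\sim N(0,I_{d-1})$. For a unit vector $v$, let $P_v$ have density $\varrho_v=\varrho(s,\langle v,x'\rangle)$ with respect to $\nu$, and let $f_v=\mathbb 1\{as+\langle v,x'\rangle>0\}$.

The source is $P_v$ conditioned on $|s|>\frac12$, with observed label $y=\mathbb 1\{s>0\}$. The target is $P_v$ conditioned on $|s|\le\frac12$. By (6) and symmetry, each combination of a domain and a class has $P_v$-mass $\frac14$. So $\beta=0$, and the two clusters are the two classes of $P_v$.

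Each cluster has density within constant factors of a standard Gaussian conditioned on a convex set. Such a conditioned Gaussian satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996), so the clusters are $O(1)$-expanding. Their means lie in the span of the $s$-axis and $v$, and have norm $O(1)$.

Removing $D$ gives the stated margin. A source label is wrong only if $|\langle v,x'\rangle|>a/2$, which gives both claims about $\delta_1$.

*Queries.* Since $y$ is a function of $s$, every query asks for $\mathbb E_{P_v}\chi$ for some $\chi$ with $|\chi|\le2$. By (6), the Hermite expansion of $\varrho-1$ in $z$ has no terms of degree at most $m$. As $|\varrho-1|\le1$, it follows that
$$|\langle\varrho_v-1,\varrho_{v'}-1\rangle_\nu|\le|\langle v,v'\rangle|^m.$$
Let $v,v'$ be independent and uniform on the sphere. Bounding the operator norm of $\mathbb E_v(\varrho_v-1)^{\otimes2}$ by its Hilbert–Schmidt norm gives
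$$\mathbb E_v(\mathbb E_{P_v}\chi-\mathbb E_\nu\chi)^2\le4\big(\mathbb E\langle v,v'\rangle^{2m}\big)^{1/2}\le4\Big(\frac m{d-1}\Big)^{m/2}.$$
Suppose the claimed bound on $Q/\tau^2$ fails. Fix the algorithm's random seed and answer every query with $\mathbb E_\nu\chi$. By Markov's inequality and a union bound, all the answers are valid for at least $90\%$ of the vectors $v$. The resulting classifier $h$ does not depend on $v$.

On the set where $|s|\le1/a$ and $2\le|\langle v,x'\rangle|\le4$, the labels $f_v$ and $f_{-v}$ are opposite, and $\varrho_v,\varrho_{-v}\ge\frac12$. The target errors of $h$ for $v$ and $-v$ therefore sum to at least
$$\tfrac12\cdot\tfrac2a\cdot\Pr[2\le|z|\le4]>\tfrac1{25a}.$$
So $h$ fails for at least half of the vectors $v$. The algorithm thus fails with probability at least $0.4$ over $v$ and its seed, which is a contradiction. ∎

### Proof of Theorem 5.1

We assume Lemma 5.3, which is proved next.

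*Size of the domain and the gradients.* The critics form a compact convex set. Reshaped as a square matrix, $\Theta$ is positive semidefinite with trace $\tilde{\mathbb E}|v|^m=1$. Hence $\|\Theta\|_F\le1$, and likewise $\|M\|_F\le1$.

A proximal map and its residual are nonexpansive in the norm defined by $\bar M$, whose eigenvalues lie in $[1/d,2]$. So $\phi_\theta$ and its residual are $\sqrt{2d}$-Lipschitz, and both vanish at $0$.

Write $u(\phi_{\theta_t},\theta;x_t)=\langle\theta,g_t\rangle$, and let $\bar g_t$ be the expectation of $g_t$ given the earlier rounds. Linear forms have exponential tails for both types, so $\mathbb E_p|x|^j\le\Lambda(Cj\sqrt d)^j$ for all $j\ge1$. Consequently $\mathbb E|g_t|^2\le\Gamma^2$ for some $\Gamma^2=\Lambda(dm)^{O(m)}$.

*Regret.* Projected gradient ascent with step size $1/(\Gamma\sqrt n)$ satisfies (Zinkevich, 2003)
$$\mathbb E\sup_\theta\sum_{t\le n}\langle\theta-\theta_t,g_t\rangle\le C\Gamma\sqrt n.$$
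Orthogonality of martingale differences gives $\mathbb E|\sum_t(g_t-\bar g_t)|\le\Gamma\sqrt n$.

The payoff is nonnegative and $p\le\Lambda\mu$. Lemma 5.3 and the choice of $\ell$ therefore give $\langle\theta_t,\bar g_t\rangle\le\eta/400$ in every round. The payoff is also convex in $\phi$, so the averaged map satisfies
$$\mathbb E\sup_\theta\mathbb E_{x\sim p}u(\phi,\theta;x)\le\mathbb E\sup_\theta\frac1n\sum_t\langle\theta,\bar g_t\rangle\le\frac\eta{400}+\frac{C\Gamma}{\sqrt n}.$$
Since $\Lambda/\eta\le e^m$, taking $n=(dm)^{O(m)}$ makes the right side at most $\eta/200$.

By Markov's inequality, the supremum is at most $\eta/2$ with probability $0.99$. For $\theta=(v^{\otimes m},vv^\top)$, the three nonnegative terms of the payoff give (2), (3) and (4). ∎

### Proof of Lemma 5.3

**Step 1: properties of $\Psi$.** The function $\Psi(z)=\tilde{\mathbb E}(\langle v,z\rangle/B)^m$ is nonnegative, even and homogeneous of degree $m$. Its second derivative in a direction $w$ is a positive multiple of $\tilde{\mathbb E}\langle v,z\rangle^{m-2}\langle v,w\rangle^2\ge0$, so it is convex. Also $\Psi(z)\le(|z|/B)^m$, because $|z|^m|v|^m-\langle v,z\rangle^m$ is a sum of squares in $v$.

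The univariate polynomial $16(t^m+4^{-m})-t^{m-2}$ is nonnegative, as one sees by comparing $|t|$ with $\frac14$. It is therefore a sum of squares. Substitute $t=\langle v,z\rangle/B$ and use the constraint $|v|^2=1$ to obtain
$$\Delta\Psi(z)=\frac{m(m-1)}{B^2}\,\tilde{\mathbb E}\Big(\frac{\langle v,z\rangle}B\Big)^{m-2}\le A\big(\Psi(z)+4^{-m}\big),\qquad A=\frac{16m}\ell.$$

**Step 2: the proximal map.** For $\lambda>0$, replace $\Psi$ by $\lambda\Psi$ in (5). Denote the minimizer by $\phi_\lambda$, its residual by $r_\lambda$, and the minimum value by $U_\lambda$. Then $U_\lambda$ is convex, $r_\lambda$ is odd, and
$$\nabla U_\lambda=\bar Mr_\lambda=\lambda\nabla\Psi(\phi_\lambda).$$
By the implicit function theorem, these maps are smooth in $(x,\lambda)$. With $H=\lambda\nabla^2\Psi(\phi_\lambda)$, differentiation gives
$$N:=\nabla^2U_\lambda=\bar M\nabla r_\lambda=\bar M-\bar M(\bar M+H)^{-1}\bar M=H-H(\bar M+H)^{-1}H.$$
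Thus $0\preceq N\preceq\bar M$ and $N\preceq H$. The first relation implies $N\bar M^{-1}N\preceq N$. Hence
$$\|\bar M^{1/2}\nabla r_\lambda\|_F^2=\operatorname{tr}(N\bar M^{-1}N)\le\operatorname{tr}N\le\lambda A\big(\Psi(\phi_\lambda)+4^{-m}\big).\tag{7}$$
Write $U=U_1=U_\theta$. We have $M\preceq\bar M$, $\Psi(\phi_1)\le U$ and $A/m\le1$. So (7) proves the pointwise claim $u\le2U+4^{-m}$.

**Step 3: centering.** Let $X\sim\mu$ have mean $b$, with $|b|\le1$. By convexity,
$$\mathbb EU(X)\le\tfrac12\mathbb EU(2(X-b))+\tfrac12U(2b).$$
Since $U(2b)\le\Psi(2b)\le(2/B)^m\le2^{-m}$, it remains to bound $\mathbb EU(2(X-b))$.

**Step 4: type (a).** Let $Z=2(X-X')$, where $X'$ is an independent copy of $X$. Jensen's inequality gives $\mathbb EU(2(X-b))\le\mathbb EU(Z)$. The vector $Z$ is symmetric, and by tensorization its Poincaré constant is at most $32$.

Put $e(\lambda)=\mathbb EU_\lambda(Z)$. Choosing $z=0$ in the minimization shows that $e(\lambda)\le\frac12\mathbb EZ^\top\bar MZ\le32$, since $\operatorname{tr}\bar M=2$. The envelope theorem gives $e'(\lambda)=\mathbb E\Psi(\phi_\lambda(Z))$. Differentiation under the expectation is justified by $\Psi(\phi_\lambda(Z))\le\Psi(Z)$.

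The vector $\bar M^{1/2}r_\lambda(Z)$ has mean zero, because $r_\lambda$ is odd. Apply the Poincaré inequality to each of its coordinates and use (7):
$$\mathbb E\,r_\lambda^\top\bar Mr_\lambda\le32\lambda A\big(e'(\lambda)+4^{-m}\big).$$
On the other hand, $e(\lambda)=\frac12\mathbb E\,r_\lambda^\top\bar Mr_\lambda+\lambda e'(\lambda)$. With $\alpha=1+16A\le257m/\ell$, we obtain
$$e(\lambda)\le\alpha\big(\lambda e'(\lambda)+2^{-m}\big)\qquad\text{for }1\le\lambda\le2^m.$$
This says that $\lambda^{-1/\alpha}\big(e(\lambda)-\alpha2^{-m}\big)$ is nondecreasing on $[1,2^m]$. Comparing the endpoints gives
$$e(1)\le\alpha2^{-m}+32\cdot2^{-m/\alpha}\le257m2^{-m}+32\cdot2^{-\ell/257}.$$
Since $m\ge\ell$, this is at most $C\exp(-c\ell)$, as required.

**Step 5: type (b).** Now let $Z=2(X-b)$, which is centered and log-concave with covariance at most $4I$. Euler's identity gives
$$\langle x,\nabla U(x)\rangle=r_1^\top\bar Mr_1+m\Psi(\phi_1)\ge U(x).$$
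Put $t=\mathbb E\langle Z,\nabla U(Z)\rangle$. Then $\mathbb E\Psi(\phi_1(Z))\le t/m$. By (7) and $m4^{-m}\le1/\ell$,
$$\mathbb E\Delta U(Z)\le\frac{16}\ell\Big(t+\frac1\ell\Big).$$
Lemma A.2 below gives $t^2\le64\,\mathbb E\Delta U(Z)$. Hence $\mathbb EU(Z)\le t\le C/\ell$. ∎

**Lemma A.2.** Let $Z$ be centered and log-concave with covariance $\Sigma$. Let $M\succ0$, and let $U$ be smooth with $0\preceq\nabla^2U\preceq M$. Then
$$\big(\mathbb E\langle Z,\nabla U(Z)\rangle\big)^2\le2\|\Sigma\|_{\rm op}^2\,\operatorname{tr}M\cdot\mathbb E\Delta U(Z).$$

*Proof.* Both sides are continuous under convergence in the 2-Wasserstein distance. We may therefore convolve with a small Gaussian, restrict to a large ball and recenter. Then $Z$ has density $e^{-V}$ on a ball, with $V$ convex and smooth on the closed ball.

For such a density, there is a smooth convex $\psi$ on $\mathbb R^d$ with the following properties (Berman and Berndtsson, 2013; Klartag, 2014). The function $e^{-\psi}$ is a probability density, $\nabla\psi$ is a diffeomorphism onto the open ball carrying $e^{-\psi}$ to $e^{-V}$, and $H=\nabla^2\psi$ is positive definite and bounded. Below, expectations of functions of $H$ are taken under $e^{-\psi}$.

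Put $N=\nabla^2U(\nabla\psi)$. Integration by parts gives
$$\mathbb EH=\Sigma,\qquad\mathbb E\langle Z,\nabla U(Z)\rangle=\mathbb E\operatorname{tr}(HN).\tag{8}$$
We claim that for every $K\succeq0$,
$$\mathbb E\operatorname{tr}(KHKH)\le2\operatorname{tr}(K\Sigma K\Sigma).\tag{9}$$
To see that this suffices, write $\operatorname{tr}(HN)=\langle M^{1/4}HM^{1/4},M^{-1/4}NM^{-1/4}\rangle$. By (9) with $K=M^{1/2}$, the first factor has mean squared Frobenius norm at most $2\|\Sigma\|_{\rm op}^2\operatorname{tr}M$. The second has squared norm
$$\operatorname{tr}\big((M^{-1/2}N)^2\big)\le\operatorname{tr}(NM^{-1}N)\le\operatorname{tr}N.$$
The lemma then follows from (8) and Cauchy–Schwarz.

It remains to prove (9). The change of variables formula reads $\log\det H=V(\nabla\psi)-\psi$. Differentiating it once shows that
$$\mathcal Lw:=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla w)=\operatorname{tr}(H^{-1}\nabla^2w)-\langle\nabla V(\nabla\psi),\nabla w\rangle.$$
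Differentiating it twice gives, entry by entry,
$$\mathcal LH=-H+H\nabla^2V(\nabla\psi)H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$
Define
$$F=\operatorname{tr}(KHKH),\qquad D=\sum_{i,j}(H^{-1})_{ij}\operatorname{tr}(K\partial_iH\,K\partial_jH).$$
At a given point, choose an orthonormal basis in which $H^{1/2}KH^{1/2}$ is diagonal, with entries $b_i\ge0$. Let $T$ be the symmetric tensor $(H^{-1/2})^{\otimes3}\nabla^3\psi$. Then
$$\operatorname{tr}(KHKQ)=\sum_{i,j,l}b_l^2T_{ijl}^2\ge\sum_{i,j,l}b_jb_lT_{ijl}^2=D\ge0.$$
Since $\nabla^2V\succeq0$, it follows that
$$\tfrac12\mathcal LF=\operatorname{tr}(KHK\,\mathcal LH)+D\ge-F+2D.$$

We integrate this against the compactly supported cutoff $\chi_n=\chi(\psi/n)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The function $\mathcal L\psi=d-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded, so integration by parts gives
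$$\mathbb E\big[\mathbb 1\{\psi<2n\}\,\nabla\psi^\top H^{-1}\nabla\psi\big]=\mathbb E\big[(2n-\psi)_+\mathcal L\psi\big]=O(n).$$
By the chain rule, $\mathbb E|\mathcal L\chi_n|=O(1/n)$. As $F$ is bounded, $\mathbb E[\chi_n\mathcal LF]=\mathbb E[F\mathcal L\chi_n]\to0$. Fatou's lemma now gives $2\mathbb ED\le\mathbb EF$.

Finally, apply the Brascamp–Lieb inequality $\mathrm{Var}\,w\le\mathbb E\nabla w^\top H^{-1}\nabla w$ to each entry of $K^{1/2}HK^{1/2}$ and sum:
$$\mathbb EF-\operatorname{tr}(K\Sigma K\Sigma)\le\mathbb ED\le\tfrac12\mathbb EF.$$
This is (9). ∎

### Proof of Theorem 5.4

The concept class is invariant under affine maps. Using $\mathrm{poly}(d)$ samples, we whiten $x$ so that, with probability $0.99$, its mean has norm at most $1$ and its covariance lies between $\frac12I$ and $2I$. Its law is then of type (b) with $\sigma=2$, and of type (a) with $\sigma=2\sqrt\kappa$.

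A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. So every unit projection of $x$ has density at most $\sqrt2$.

Fix a Boolean function $f$ of $k$ halfspaces with error at most $\mathrm{OPT}+\varepsilon/8$. Write $f(x)=g(Wx)$, where $W$ has at most $k$ orthonormal rows. Set $\gamma=\varepsilon/(24k)$. The probability that $x$ lies within distance $\gamma$ of one of the $k$ hyperplanes is at most $2\sqrt2k\gamma\le\varepsilon/8$.

Run Theorem 5.1 with $\Lambda=1$ and $\eta=c\varepsilon\gamma^2/(k\sigma^2)$. After rescaling by $\sigma$, apply Lemma A.1 with margin $\gamma/\sigma$. As in the proof of Theorem 4.2, inequality (3) and claims 2 and 3 give
$$\mathbb E|q(W\phi(x))-f(x)|\le\varepsilon/8+4k\sigma^2\eta/\gamma^2+2\eta\le\varepsilon/4.$$
The required value of $m$ is $Ck\Omega^2\ell=\tilde O(k^5\sigma^2\ell/\varepsilon^2)$. In case (b) we have $\sigma=2$ and $\ell=O(k^3/\varepsilon^3)$. In case (a) we have $\sigma^2=4\kappa$, and $\ell$ is logarithmic. These give the two stated bounds on $m$.

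Now minimize $\mathbb E|P(\phi(x))-y|$ by projected stochastic gradient descent, again as in the proof of Theorem 4.2. With probability $0.99$, the resulting score $F$ has $\mathbb E|F-y|\le\mathrm{OPT}+\varepsilon/2$.

For $t$ uniform on $[0,1]$, the classifier $\mathbb 1\{F>t\}$ has expected error at most $\mathbb E|F-y|$. Choosing the best threshold on $O(\varepsilon^{-2})$ fresh samples loses at most a further $\varepsilon/2$, with probability $0.99$. ∎
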